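# Exact Shadow Prices of Globalized Robustness

Claude

*Autonomous unpublished manuscript*

Liu, Chen and Wang showed that if one probability metric defines both the ambiguity set and the penalty, then globalizing a distributionally robust constraint only caps its scalar dual variable. We determine when a reduction of this kind exists. For two arbitrary convex discrepancies, we ask that globalization change nothing in a distributionally robust dual except the price charged to that variable. Under mild regularity, this happens if and only if the discrepancies are increasing functions of one geodesic distance and a one-dimensional convexity condition holds. The price is then explicit. On a compact support, the cap itself is valid only for probability metrics. We also classify all regular pairs of probability metrics, optimal transport costs and ϕ-divergences that have a price. Among ϕ-divergences, exactly the squared Hellinger distance and the one-sided Matusita divergences have one.

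*Key words:* Distributionally robust optimization; globalized robustness; strong duality; geodesic distance.

## 1. Introduction

An uncertain constraint can be protected in many ways, and the choice is often decided by which model has a usable dual.

*Distributionally robust optimization* enforces the constraint in expectation over a ball of distributions. For ϕ-divergence balls (Ben-Tal et al. 2013) and optimal transport balls (Mohajerin Esfahani and Kuhn 2018, Blanchet and Murthy 2019), one scalar multiplier dualizes the radius. *Globalized robust optimization* (Ben-Tal et al. 2006) and *robust satisficing* (Long et al. 2023) also limit the violation far from the nominal model. Wang et al. (2025) and Kurtz and Van Parys (2026) relate satisficing solutions to robust ones.

The *globalized distributionally robust counterpart* of Liu et al. (2022) combines these ideas. Its worst case involves two distributions, one in the ball and one unrestricted. Their main result (theorem 1, which extends their lemma 1) shows that if the ball and the penalty use the same probability metric, then the usual dual remains valid once its multiplier is capped at the tolerance level. They call the cap the shadow price of globalized robustness. Their proposition 6 gives a related reduction for the squared Euclidean transport cost. Zhang et al. (2022, section 5.3) extend the transport duality to general spaces and costs. Other compositions of discrepancies are treated by Liu, Van Parys and Lam (2023) and Wei et al. (2025). These works derive duals for given discrepancies. To our knowledge, none determines when globalization acts on the scalar multiplier alone.

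We answer this question, with the following contributions.

1. We give a necessary and sufficient condition for an exact shadow price, and a formula for the price (Theorem 1). Sufficiency needs no topological assumption and contains both reductions of Liu et al. (2022).
2. We prove a converse to their theorem: on a compact support, the cap is exact only if both discrepancies equal one probability metric (Theorem 2).
3. We identify all transport costs and all ϕ-divergences that have a shadow price, without assuming symmetry or smoothness (Theorems 3 and 4). This yields closed-form prices for the Hellinger and one-sided Matusita divergences.
4. We show that no other regular pair from these three families has a shadow price. Within each family, and on supports with at least three points, this remains true if the price may depend on the reference distribution (Theorem 5).

Several ideas come from other areas. Recovering a distance with additive segments from the ordering of dissimilarities goes back to Beals and Krantz (1967). We do so through the representation of associative operations due to Mostert and Shields (1957) and Ling (1965). Theorem 2 adapts an argument of Capraro and Fritz (2013, lemma 8), who show that convex metrics come from norms. Total variation is known to be, up to scale, the only ϕ-divergence that is itself a metric (Khosravifard et al. 2007; see also De Ponti 2019). Theorem 4 must allow an unknown rescaling, which we handle by a closure condition of the kind used for functional equations (Aczél 1966).

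Section 2 sets up the model, Section 3 gives the characterization, and Section 4 applies it to the three families. Section 5 concludes. The proofs are in Appendix EC.1.

**Notation.** The support $\Xi\subseteq\mathbb R^I$ is a Borel set with at least two points. The set $\mathcal P$ of distributions on $\Xi$ carries the weak topology. We fix the decision and write the cost as a Borel function $f:\Xi\to(-\infty,\infty]$ with $\mathbb E_{\hat P}[f^-]<\infty$, where $\hat P$ is the reference distribution. Suprema range over distributions with $\mathbb E_P[f^-]<\infty$. We set $0\cdot\infty=0$ and, inside suprema, $\infty-\infty=-\infty$.

## 2. Model

A *discrepancy* is a jointly convex function $d:\mathcal P\times\mathcal P\to[0,\infty]$ with $d(P,P)=0$. Let $d_1$ define the penalty and $d_2$ the ambiguity set, and put
$$\Delta_\theta(P,R)=\inf\{d_1(P,Q)\mid d_2(Q,R)\le\theta\}.$$
For a tolerance $\gamma>0$ and a radius $\theta>0$, the globalized counterpart is the constraint $G\le0$, where
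$$G=\sup_{P}\big\{\mathbb E_P[f]-\gamma\,\Delta_\theta(P,\hat P)\big\}.$$
We compare $G$ with the penalized worst case over a single distribution,
$$S_d(t)=\sup_P\big\{\mathbb E_P[f]-t\,d(P,\hat P)\big\}.$$
Scalar convex duality (Lemma EC.1) gives two observations.

**Observation 1.** *The worst-case expectation over $\{P\mid d(P,\hat P)\le\theta\}$ equals $\inf_{t\ge0}\{\theta t+S_d(t)\}$.*

**Observation 2.** *For any two discrepancies,*
$$G=\inf_{t>0}\Big\{\theta t+\sup_{P,Q}\big\{\mathbb E_P[f]-\gamma d_1(P,Q)-t\,d_2(Q,\hat P)\big\}\Big\}.$$

For probability metrics, Observation 2 is the first part of theorem 1 in Liu et al. (2022). The second part removes $Q$: if $d_0=d_1=d_2$ is a probability metric, then
$$G=\inf_{t\in[0,\gamma]}\{\theta t+S_{d_0}(t)\}.\tag{1}$$
For other discrepancies this formula can be unsafe.

**Example 1.** Let $\Xi=\{0,1,2\}$, $\hat P=\delta_0$, $f=(0,0,4)$ and $\gamma=\theta=1$. Let all three discrepancies be the transport cost for $(\xi-\zeta)^2$. Taking $Q=\delta_1$ and $P=\delta_2$ gives $G\ge3$, but the right-hand side of (1) is $\min_{t\in[0,1]}\{t+4-4t\}=1$.

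We therefore allow any price for the multiplier and any discrepancy in the dual.

**Definition 1.** The pair $(d_1,d_2)$ *has a shadow price relative to* a discrepancy $d_0$ if for all $\gamma,\theta>0$ there is a function $C_{\gamma,\theta}:[0,\infty)\to(-\infty,\infty]$ such that
$$G=\inf_{t\ge0}\{C_{\gamma,\theta}(t)+S_{d_0}(t)\}\tag{2}$$
for every $\hat P\in\mathcal P$ and every bounded continuous $f$.

Given (2), a reformulation based on Observation 1 is globalized by replacing the single term $\theta t$.

**Definition 2.** A *geodesic distance* on a set is a $[0,\infty]$-valued function $\rho$ of two points that vanishes on the diagonal, satisfies the triangle inequality, and has intermediate points: if $\rho(P,R)=u+v<\infty$ with $u,v\ge0$, then $\rho(P,Q)=u$ and $\rho(Q,R)=v$ for some $Q$. Symmetry is not required. A discrepancy $d$ is *of geodesic type* if $g\circ d$ is a geodesic distance for some continuous, strictly increasing $g:[0,\sup d]\to[0,\infty]$ with $g(0)=0$.

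The last definition is needed only for converses.

**Definition 3.** A discrepancy is *definite* if it vanishes only on the diagonal. It is *regular* if it is definite, lower semicontinuous, and finite on a dense set of pairs. The pair $(d_1,d_2)$ is *regular* if $\Xi$ is closed, both discrepancies are regular, and all balls $\{Q\mid d_2(Q,R)\le\theta\}$ with $\theta<\infty$ are compact.

The balls are automatically compact when $\Xi$ is compact and $d_2$ is regular.

## 3. Dual Reformulation

### 3.1. Characterization of the Shadow Price

**Condition (H).** *There are $L\in(0,\infty]$, a geodesic distance $\rho\le L$ on $\mathcal P$, and continuous, strictly increasing functions $h_0,h_1,h_2:[0,L]\to[0,\infty]$ vanishing at $0$ such that*

- *$d_i=h_i\circ\rho$ for $i=0,1,2$, and*
- *for each $b\in(0,L)$, the function $\psi_b(r)=h_1\big((h_0^{-1}(r)-b)^+\big)$ is convex on $[0,h_0(L))$.*

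**Theorem 1 (Strong duality and its converse).** *Let $d_0,d_1,d_2$ be discrepancies.*

*(a) Under (H), identity (2) holds for every reference distribution and every cost function, with*
$$C_{\gamma,\theta}(t)=\sup_{0\le u<L}\big\{t\,h_0(u)-\gamma\,h_1((u-b)^+)\big\},\qquad b=\max\{u\in[0,L]\mid h_2(u)\le\theta\}.\tag{3}$$
*The infimum in (2) is attained if $d_0(\delta_\xi,\hat P)<\infty$ for all $\xi\in\Xi$.*

*(b) If $(d_1,d_2)$ is regular and has a shadow price relative to a lower semicontinuous $d_0$, then (H) holds.*

Part (b) assumes no metric structure. The triangle inequality and the geodesics follow from the form of the dual. The price (3) is jointly convex in $(t,\gamma)$, so it can also be used in satisficing models, where $\gamma$ is a decision variable.

**Example 2 (Powers of a geodesic distance).** Let $d_0=d_1=d_2=\rho^k$ with $k\ge1$, and take $L=\infty$. For $r>b^k$ we have $\psi_b'(r)=(1-br^{-1/k})^{k-1}$, so (H) holds. For $k=1$, the price (3) is $C^{(1)}_{\gamma,\theta}(t)=\theta t$ on $[0,\gamma]$ and $\infty$ elsewhere, which gives (1). For $k>1$ and $t<\gamma$, a maximizer in (3) is $u=b/(1-(t/\gamma)^{1/(k-1)})$, and
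$$C^{(k)}_{\gamma,\theta}(t)=\frac{\theta t}{\big(1-(t/\gamma)^{1/(k-1)}\big)^{k-1}}.\tag{4}$$
The price is infinite for $t\ge\gamma$. Thus the cap becomes a barrier.

### 3.2. Bounds for Other Discrepancies

The same prices bound $G$ when geodesics are absent.

**Proposition 1.** *Let $d_1=d_2=d$ and $B_k(\gamma,\theta)=\inf_{t\ge0}\{C^{(k)}_{\gamma,\theta}(t)+S_d(t)\}$. Then $B_1(\gamma,\theta)\le G$. If $d^{1/k}$ satisfies the triangle inequality for some $k\ge1$, then*
$$G\le B_k(\gamma,\theta)\le B_1(2^{1-k}\gamma,\,2^{k-1}\theta).$$

Hence the cap can only underestimate $G$. The safe bound $B_k$ applies to type-$k$ Wasserstein costs on nonconvex supports. With $k=2$ it applies to the Jensen–Shannon divergence, whose square root is a metric (Endres and Schindelin 2003).

## 4. Classification of Ambiguity Sets

### 4.1. Probability-Metric Ambiguity Set

A *probability metric* has the form
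$$d_{\mathcal L}(P,Q)=\sup_{\ell\in\mathcal L}\{\mathbb E_P[\ell]-\mathbb E_Q[\ell]\},$$
where $\mathcal L$ is a set of bounded measurable functions containing $0$. It is convex and satisfies the triangle inequality, so it is a geodesic distance (Lemma EC.2). Example 2 therefore recovers the theorem of Liu et al. (2022). Their hypothesis is also necessary.

**Theorem 2 (The cap characterizes probability metrics).** *Let $\Xi$ be compact, $(d_1,d_2)$ regular, and $d_0$ a lower semicontinuous discrepancy. Then (1) holds for all $\gamma,\theta>0$, all $\hat P$ and all continuous $f$ if and only if $d_0=d_1=d_2=d_{\mathcal L}$ for a set $\mathcal L$ of continuous functions.*

Other prices allow $d_1\ne d_2$. For instance, $d_1=d_{\mathcal L}^2$ and $d_0=d_2=d_{\mathcal L}$ give $C_{\gamma,\theta}(t)=\theta t+t^2/(4\gamma)$.

### 4.2. Optimal Transport Ambiguity Set

Let $\Xi$ be closed, and let $c:\Xi\times\Xi\to[0,\infty)$ be lower semicontinuous and vanish exactly on the diagonal. The *transport cost* $d_c(P,Q)$ is the minimum of $\int c\,\mathrm d\pi$ over couplings $\pi$ of $P$ and $Q$. Standard results (Villani 2009, chapter 4) show that it is regular. Its balls are compact if $c(\xi,\zeta)\to\infty$ uniformly as $\|\xi-\zeta\|\to\infty$.

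**Theorem 3.** *The cost $d_c$ is of geodesic type if and only if either $c$ satisfies the triangle inequality, in which case we set $k=1$, or $c^{1/k}$ is a geodesic distance on $\Xi$ for some $k>1$. In both cases $d_c^{1/k}$ is a geodesic distance, and (2) holds for $d_0=d_1=d_2=d_c$ with price $C^{(k)}_{\gamma,\theta}$.*

In particular, for a closed convex support, any norm, $c=\|\xi-\zeta\|^k$, and the empirical distribution of $\hat\xi_1,\dots,\hat\xi_N$,
$$G=\min_{t\ge0}\Big\{C^{(k)}_{\gamma,\theta}(t)+\frac1N\sum_{n=1}^N\sup_{\xi\in\Xi}\{f(\xi)-t\|\xi-\hat\xi_n\|^k\}\Big\}.$$
For the Euclidean norm and $k=2$, the substitution $t=s\gamma/(s+\gamma)$ gives proposition 6 of Liu et al. (2022). The sufficiency in Theorem 3 rests on classical displacement interpolation. The new part is that no other cost works.

### 4.3. ϕ-Divergence Ambiguity Set

Let $\phi:(0,\infty)\to[0,\infty)$ be convex with $\phi(1)=0$. For densities $p,q$ of $P,Q$ with respect to a common measure $\nu$, set $d_\phi(P,Q)=\int q\,\phi(p/q)\,\mathrm d\nu$. As usual, $\phi(0)=\phi(0+)$ and $0\,\phi(p/0)=p\lim_{x\to\infty}\phi(x)/x$. Definite ϕ-divergences are regular on compact supports, including the finite supports used by Liu et al. (2022).

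**Theorem 4.** *A definite ϕ-divergence is of geodesic type if and only if, up to a positive factor and an added multiple of $x-1$, the function $\phi(x)$ is one of*
$$\big((x^{1/k}-1)^+\big)^k,\qquad \big((1-x^{1/k})^+\big)^k\quad(k\ge1),\qquad(\sqrt x-1)^2.\tag{5}$$
*For the functions in (5), identity (2) holds with $d_0=d_1=d_2=d_\phi$. The price is $C^{(k)}_{\gamma,\theta}$ in the first two cases. In the third case, for $0<\theta\le2$, it is*
$$C^{\mathrm H}_{\gamma,\theta}(t)=2(t-\gamma)+2\sqrt{(t-\gamma)^2+\gamma\theta t}.\tag{6}$$

The first two families are the two halves of the Matusita divergences $\int|p^{1/k}-q^{1/k}|^k\mathrm d\nu$, and we call them *one-sided*. For $k=1$ both equal total variation, up to scale. The third is the squared Hellinger distance, whose ball of radius $2$ is already all of $\mathcal P$.

**Proposition 2 (Hellinger distance).** *Let $d_1=d_2$ be the squared Hellinger distance, $0<\theta\le2$, and $\sup f<\infty$. Then*
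$$G=\inf_{t\ge0,\ \eta>\sup f}\Big\{\eta-2\gamma+2\sqrt{(t-\gamma)^2+\gamma\theta t}+\mathbb E_{\hat P}\Big[\frac{t^2}{\eta-f}\Big]\Big\}.$$

This convex program has two scalar variables and holds on any support. The general ϕ-divergence reformulation of Liu et al. (2022, theorem 4) has $N+2$ variables and assumes a support of $N$ points.

### 4.4. Pairs of Discrepancies

Call a discrepancy *listed* if it is a probability metric, a transport cost as in Theorem 3, or a ϕ-divergence as in Theorem 4.

**Theorem 5.** *Let $(d_1,d_2)$ be a regular pair. Suppose each member is a probability metric that is finite between Dirac distributions, a transport cost, or a ϕ-divergence.*

*(a) The pair has a shadow price relative to some lower semicontinuous discrepancy if and only if $d_1$ and $d_2$ are positive multiples of the same listed discrepancy.*

*(b) If both members come from the same family and $\Xi$ has at least three points, the equivalence remains true when $C_{\gamma,\theta}$ may depend on $\hat P$.*

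Up to scaling, the three families therefore need only the cap (1), the barrier (4) and the price (6). On compact supports there is no shadow price for the Kullback–Leibler, $\chi^2$ or Jensen–Shannon divergence, or for two nonproportional probability metrics as in Theorem 5.

## 5. Conclusion

For regular pairs, an exact shadow price exists precisely when the penalty and the ambiguity set rescale one geodesic distance in the convex manner of (H). This explains the cap of Liu et al. (2022), extends it, and settles its scope among probability metrics, transport costs and ϕ-divergences. Our converses use regularity and require the identity at every reference distribution. We have not classified discrepancies that vanish off the diagonal, or identities valid at only one reference distribution.

---

# E-Companion

## EC.1. Proofs

The first lemma is a form of Fenchel duality. As in Zhang et al. (2022), we apply it to the worst-case value as a function of the radius.

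**Lemma EC.1.** *Let $Z$ be convex, $F:Z\to(-\infty,\infty]$ concave, and $e:Z\to[0,\infty]$ convex and zero somewhere. Let $\psi:[0,\infty]\to[0,\infty]$ be nondecreasing, convex on $[0,\infty)$, zero on some $[0,r_0]$ with $r_0>0$, and positive at some $r_1<\infty$. Put $\psi^*(t)=\sup_{0\le r<\infty}\{tr-\psi(r)\}$. Then*
$$\sup_Z\{F-\psi(e)\}=\inf_{t\ge0}\Big\{\psi^*(t)+\sup_Z\{F-te\}\Big\}.$$
*Excluding $t=0$ does not change the infimum. It is attained if $\sup_ZF=\sup_{\{e<\infty\}}F$.*

*Proof.* Let $v$ be the left-hand side. The inequality "$\le$" follows from the definition of $\psi^*$ and from $\psi(\infty)=\infty$, so assume $v<\infty$.

The function $V(r)=\sup\{F\mid e\le r\}$ is concave and nondecreasing, with $V(0)>-\infty$ and $V\le v+\psi$. It is finite on $[0,r_0]$, hence on $[0,\infty)$. Separate the open convex set $\{(r,y)\mid r>0,\ y<V(r)\}$ from the epigraph of $v+\psi$. The projections of both sets contain $(0,r_0)$, so the separating line is not vertical. Thus, for some $\alpha$ and $t$,
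$$V(r)\le\alpha+tr\le v+\psi(r)\qquad(r\ge0).$$
Here $t\ge0$ because $V$ is bounded below.

If $t>0$, then $\sup_Z\{F-te\}\le\alpha$ and $\psi^*(t)\le v-\alpha$, so $t$ attains $v$. If $t=0$, then $F\le v$ on $\{e<\infty\}$. For finite $s$ with $0<s\le\psi(r_1)/r_1$ we have $\psi^*(s)\le sr_1$, so the objective at $s$ is at most $v+sr_1$. Let $s\downarrow0$. Under the last hypothesis, $t=0$ itself attains $v$. □

For Observations 1 and 2, take $\psi=0$ on $[0,\theta]$ and $\psi=\infty$ elsewhere. In Observation 2, $Z$ consists of the pairs $(P,Q)$ with $d_1(P,Q)<\infty$ and $\mathbb E_P[f^-]<\infty$.

**Lemma EC.2.** *Let $d$ be a discrepancy and write $P_\lambda=\lambda P+(1-\lambda)R$.*

*(i) For $0\le\mu\le\lambda\le1$, $d(P_\lambda,P_\mu)\le(\lambda-\mu)d(P,R)$. In particular, a discrepancy satisfying the triangle inequality is a geodesic distance.*

*(ii) Let $d$ be regular. If $d(P,R)<\infty$, then $\lambda\mapsto d(P_\lambda,R)$ is continuous on $[0,1]$. Moreover, $d$ takes every value in $[0,\sup d)$.*

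*(iii) If $d$ and $d'=\kappa\circ d$ are regular and $\kappa$ is nondecreasing on the range of $d$, then $\kappa$ extends to an increasing homeomorphism $[0,\sup d]\to[0,\sup d']$.*

*(iv) Let $\rho$ and $\kappa\circ\rho$ be geodesic distances, with $\kappa$ continuous and strictly increasing on $[0,\sup\rho]$. If $\rho$ takes every value in $[0,\sup\rho)$, then $\kappa$ is linear.*

*Proof.* (i) Apply convexity to $(P_\lambda,P_\mu)=(\lambda-\mu)(P,R)+\mu(P,P)+(1-\lambda)(R,R)$. Under the triangle inequality, the bounds on $d(P,P_\lambda)$ and $d(P_\lambda,R)$ are equalities whenever $d(P,R)<\infty$.

(ii) A finite, convex, lower semicontinuous function on $[0,1]$ is continuous. If $r<\sup d$, the nonempty open set $\{d>r\}$ contains a pair with finite $d$. The value $r$ occurs along its segment.

(iii) Let $0<r<\sup d$. Definiteness gives $\kappa(r)>0$. The open set $\{d>r\}$ contains a pair with finite $d'$, so $\kappa(r)<\infty$. Given $r'<r$, use (ii) to choose $d(P,R)=r$ and $\lambda<1$ with $d(P_\lambda,R)=r'$. Then $\kappa(r')\le\lambda\kappa(r)<\kappa(r)$. So $\kappa$ is a strictly increasing bijection between the two ranges, which are intervals.

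(iv) Let $\rho(P,R)=u+v<\sup\rho$. An intermediate point for $\rho$ gives $\kappa(u+v)\le\kappa(u)+\kappa(v)$. Next take an intermediate point $Q$ for $\kappa\circ\rho$ with $\rho(Q,R)=v$. Then $\rho(P,Q)\ge u$, so $\kappa(u+v)\ge\kappa(u)+\kappa(v)$. A continuous additive function is linear. □

**Proof of Theorem 1(a).** The ambiguity set is $\{Q\mid\rho(Q,\hat P)\le b\}$. If $b=L$, then $G=S_{d_0}(0)$ and $C_{\gamma,\theta}(t)=th_0(L)\ge td_0$. Hence (2) holds, with the infimum attained at $t=0$.

Let $b<L$. The triangle inequality and intermediate points give
$$\min\{\rho(P,Q)\mid\rho(Q,\hat P)\le b\}=(\rho(P,\hat P)-b)^+.$$
Defining $\psi_b$ on $[0,h_0(L)]$ by its formula, we obtain
$$\Delta_\theta(P,\hat P)=\psi_b(d_0(P,\hat P)).\tag{EC.1}$$
Apply Lemma EC.1 with $F(P)=\mathbb E_P[f]$, $e=d_0(\cdot,\hat P)$ and $\psi=\gamma\psi_b$, extended by $\infty$ beyond $h_0(L)$. The substitution $r=h_0(u)$ shows that $\psi^*$ is (3). Attainment follows because $\sup_P\mathbb E_P[f]$ is approached by Dirac distributions. □

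**Proof of Theorem 1(b).** We use the following theorem of Ling (1965); see also Mostert and Shields (1957). It does not assume commutativity.

> Let $M\in(0,\infty]$. Let $\oplus$ be a continuous, associative operation on $[0,M]$ that is nondecreasing in each argument, has neutral element $0$, and satisfies $a\oplus a>a$ for $0<a<M$. Then there is a continuous, strictly increasing $g:[0,M]\to[0,\infty]$ with $g(0)=0$ and $g(a\oplus b)=\min\{g(a)+g(b),g(M)\}$.

*Step 1: conjugation.* Take $\gamma=1$ and $\hat P=R$. By compactness and lower semicontinuity, the infimum defining $\Delta_\theta(P,R)$ is attained, and the convex function $\Delta_\theta(\cdot,R)$ is lower semicontinuous.

Subtract each side of (2) from $\mathbb E_P[f]$ and take the supremum over bounded continuous $f$. On the right, interchange the suprema over $f$ and $t$. The Fenchel–Moreau theorem, applied to $\Delta_\theta(\cdot,R)$ and to each $td_0(\cdot,R)$, gives
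$$\Delta_\theta(P,R)=\Psi_\theta(d_0(P,R)),\qquad\Psi_\theta(r)=\sup_{t:\,C_{1,\theta}(t)<\infty}\{tr-C_{1,\theta}(t)\}.\tag{EC.2}$$

*Step 2: the three discrepancies have the same level sets.* As $\theta\downarrow0$, minimizers in $\Delta_\theta(P,R)$ converge to $R$, because $d_2$ is definite and has compact balls. Hence $\Delta_\theta\uparrow\Delta_0=d_1$, and (EC.2) extends to $\theta=0$ with $\Psi_0=\sup_{\theta>0}\Psi_\theta$. Since $d_1$ is definite, $\Delta_\theta(P,R)=0$ exactly when $d_2(P,R)\le\theta$. Therefore
$$d_1=\Psi_0(d_0),\qquad d_2=\inf\{\theta>0\mid\Psi_\theta(d_0)=0\}.\tag{EC.3}$$

Each $\Psi_\theta$, $\theta\ge0$, is a supremum of nondecreasing affine functions and vanishes at $0$. It is thus convex, nondecreasing and lower semicontinuous on $[0,\infty]$. It is also infinite at $\infty$ unless it is identically zero. By (EC.3), $d_0$ is definite and is finite wherever $d_1$ is, so $d_0$ is regular. Put $M=\sup d_2$. Lemma EC.2(iii) gives increasing homeomorphisms $\kappa_i:[0,M]\to[0,\sup d_i]$ with $d_i=\kappa_i\circ d_2$.

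*Step 3: composition of balls.* For $r\in[0,M]$, let $U_r=\{(P,R)\mid d_2(P,R)\le r\}$. These sets are distinct by Lemma EC.2(ii). Let $U_aU_b$ be the set of pairs $(P,R)$ with $(P,Q)\in U_a$ and $(Q,R)\in U_b$ for some $Q$. For $a,b<M$, attainment and (EC.2) give
$$U_aU_b=\{\Delta_b\le\kappa_1(a)\}=\{\Psi_b(\kappa_0(d_2))\le\kappa_1(a)\}.$$
Since $\Psi_b\circ\kappa_0$ is nondecreasing and lower semicontinuous, this set equals $U_{a\oplus b}$ for a unique $a\oplus b\in[0,M]$. If $a=M$ or $b=M$, the same holds with $a\oplus b=M$. Composition of relations is associative and monotone, and $U_0$ is the diagonal. So $\oplus$ is associative and monotone with neutral element $0$.

To prove continuity, first let $a,b<M$.

- Suppose $0\le r<\inf_{\epsilon>0}(a+\epsilon)\oplus(b+\epsilon)$, and take $d_2(P,R)=r$. For each small $\epsilon$, some $Q_\epsilon$ witnesses $(P,R)\in U_{a+\epsilon}U_{b+\epsilon}$. A cluster point as $\epsilon\downarrow0$ witnesses $(P,R)\in U_aU_b$. Hence $r\le a\oplus b$.
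- Suppose $0\le r<a\oplus b$, and take $d_2(P,R)=r$ with witness $Q$. Mixing both $P$ and $Q$ with $R$ gives $\lambda a\oplus\lambda b\ge d_2(P_\lambda,R)$, and the right-hand side tends to $r$ as $\lambda\uparrow1$.

With monotonicity, these two facts give continuity at $(a,b)$. If $a$ or $b$ equals $M$, continuity follows from $a'\oplus b'\ge\max\{a',b'\}$.

Suppose $a\oplus a=a$ for some $0<a<M$. Then $U_a$ is transitive. Take a pair with $a<d_2(P,R)<\infty$. By Lemma EC.2(i), its segment splits into finitely many steps belonging to $U_a$. This gives $(P,R)\in U_a$, a contradiction. Thus $a\oplus a>a$.

*Step 4: the geodesic distance.* Take $g$ from Ling's theorem, and set $\rho=g\circ d_2$, $L=g(M)$ and $h_i=\kappa_i\circ g^{-1}$. The inequality $d_2(P,R)\le d_2(P,Q)\oplus d_2(Q,R)$ gives the triangle inequality for $\rho$. If $\rho(P,R)=u+v<\infty$, then $d_2(P,R)=g^{-1}(u)\oplus g^{-1}(v)$. So some $Q$ has $\rho(P,Q)\le u$ and $\rho(Q,R)\le v$, and both must be equalities. Hence $\rho$ is a geodesic distance.

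The derivation of (EC.1) did not use convexity of $\psi_b$. Comparing (EC.1) with (EC.2) at $\theta=h_2(b)$ gives $\psi_b=\Psi_\theta$ on $[0,h_0(L))$. Therefore $\psi_b$ is convex. □

**Proof of Proposition 1.** By Lemma EC.1 and Example 2,
$$B_k(\gamma,\theta)=\sup_P\Big\{\mathbb E_P[f]-\gamma\big((d(P,\hat P)^{1/k}-\theta^{1/k})^+\big)^k\Big\}.$$
Lemma EC.2(i) gives $\Delta_\theta\le(d-\theta)^+$, so $B_1\le G$. The triangle inequality gives $\Delta_\theta\ge((d^{1/k}-\theta^{1/k})^+)^k$, so $G\le B_k$. Finally, $C^{(k)}_{\gamma,\theta}(t)\le2^{k-1}\theta t$ for $t\le2^{1-k}\gamma$. □

**Proof of Theorem 2.** Sufficiency was shown in Section 4.1. Conversely, (1) gives $\Psi_\theta(r)=(r-\theta)^+$, so (EC.3) yields $d_0=d_1=d_2=:d$. By (EC.2), $d(P,R)-\theta\le d(P,Q)$ whenever $\theta>d(Q,R)$. Thus $d$ satisfies the triangle inequality.

We claim that $P-Q=\kappa(P'-Q')$ with $\kappa>0$ implies $d(P,Q)=\kappa d(P',Q')$. For an integer $n\ge1$, put
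$$\epsilon=\frac{\kappa}{n+\kappa},\qquad B_j=Q+\frac jn(P-Q),\qquad A_j=(1-\epsilon)B_j+\epsilon Q'.$$
Then $A_{j+1}=(1-\epsilon)B_j+\epsilon P'$, so convexity gives $d(A_{j+1},A_j)\le\epsilon d(P',Q')$. Summing gives $d(A_n,A_0)\le\kappa d(P',Q')$. As $n\to\infty$, lower semicontinuity gives $d(P,Q)\le\kappa d(P',Q')$. Exchanging the two pairs proves the claim.

Consequently $N(\kappa(P-Q))=\kappa d(P,Q)$ defines a function on the signed measures of total mass zero. It is positively homogeneous, and it is subadditive because $d$ is convex. The convex set $K=\{N\le1\}$ meets the total variation ball of radius $2n$ in
$$\{n(P-Q)\mid d(P,Q)\le1/n\},$$
which is weak* compact. By the Krein–Šmulian theorem, $K$ is weak* closed. Let $\mathcal L=\{\ell\in C(\Xi)\mid\int\ell\,\mathrm d\mu\le1\ \ \forall\mu\in K\}$. The bipolar theorem and homogeneity give $N(\mu)=\sup_{\ell\in\mathcal L}\int\ell\,\mathrm d\mu$, that is, $d=d_{\mathcal L}$. □

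**Proof of Theorem 3.** *Sufficiency.* Put $\varrho=c^{1/k}$. Gluing couplings and applying Minkowski's inequality gives the triangle inequality for $d_c^{1/k}$. For $k=1$, Lemma EC.2(i) applies. For $k>1$ and $\tau\in[0,1]$, the Jankov–von Neumann theorem (Bertsekas and Shreve 1978, proposition 7.49) gives a universally measurable $z(\xi,\zeta)$ with
$$\varrho(\xi,z)=(1-\tau)\varrho(\xi,\zeta),\qquad\varrho(z,\zeta)=\tau\varrho(\xi,\zeta).$$
The image of an optimal coupling under $z$ is the required intermediate distribution. Example 2 gives the price.

*Necessity.* Let $g\circ d_c$ be a geodesic distance and $M=\sup d_c=\sup c$. We claim that for $a,b>0$, $r<M$ and $0<\lambda<1$,
$$g(a)+g(b)=g(r)\quad\Longrightarrow\quad g(\lambda a)+g(\lambda b)=g(\lambda r).\tag{EC.4}$$
Choose $\xi,\zeta$ with $c(\xi,\zeta)>r$. Let $R=\delta_\zeta$, and let $P$ be the mixture of $\delta_\xi$ and $\delta_\zeta$ with $d_c(P,R)=r$. Since $d_c(\cdot,R)$ is linear, $d_c(P_\lambda,R)=\lambda r$. Take an intermediate point with costs $a$ and $b$, and mix it with $R$. Convexity and the triangle inequality give $g(\lambda r)\le g(\lambda a)+g(\lambda b)$.

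If this inequality is strict, there are $a'<a$ and an intermediate point $Q$ with $d_c(P_\lambda,Q)=\lambda a'$ and $d_c(Q,R)=\lambda b$. Let $\pi$ be an optimal coupling of $P_\lambda$ and $Q$. Multiply it by the density $\mathrm dP/\mathrm dP_\lambda\le1/\lambda$, evaluated at the first coordinate. The result is a coupling $\pi'\le\pi/\lambda$ of $P$ and a distribution $Q'\le Q/\lambda$. Hence $d_c(P,Q')\le a'$ and $d_c(Q',R)\le b$. Then $g(r)\le g(a')+g(b)<g(r)$, a contradiction. This proves (EC.4).

By (EC.4), $u\mapsto g(\lambda g^{-1}(u))$ is additive on $[0,g(M))$. So $g(\lambda r)=\omega(\lambda)g(r)$, where $\omega$ is multiplicative and strictly increasing. It follows that $g(r)$ is a multiple of $r^{1/k}$ for some $k>0$. Lemma EC.2(i) gives $g(r)\le2g(r/2)$, so $k\ge1$. Restricting to Dirac distributions shows that $\varrho=c^{1/k}$ satisfies the triangle inequality.

Finally, let $k>1$ and $\varrho(\xi,\zeta)=u+v$ with $u,v>0$. Take an intermediate distribution $Q$ between $\delta_\xi$ and $\delta_\zeta$ such that $X=\varrho(\xi,\cdot)$ and $Y=\varrho(\cdot,\zeta)$ have norms $u$ and $v$ in $L^k(Q)$. Since $X+Y\ge u+v$, equality holds in Minkowski's inequality. This forces $X=u$ and $Y=v$ almost surely, so $\Xi$ contains an intermediate point. □

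For Theorem 4 we study two-point distributions. For a definite $d_\phi$, put
$$D(p,q)=q\,\phi\Big(\frac pq\Big)+(1-q)\,\phi\Big(\frac{1-p}{1-q}\Big).$$
This function is finite and continuous on $(0,1)^2$. By convexity and definiteness, it increases strictly as either argument moves away from the other.

For $0<q<p<1$, write $x=p/q$ and $w=(1-p)/(1-q)$. Call $(p,q)$ *smooth* if $\phi$ is differentiable at $x$ and $w$. At a smooth pair, $D$ is differentiable and $\partial_1D>0>\partial_2D$. The slope of its level curve is
$$m(p,q)=-\frac{\partial_1D}{\partial_2D}=\frac{\phi'(x)-\phi'(w)}{\chi(x)-\chi(w)},\qquad\chi(x)=x\phi'(x)-\phi(x).$$

**Lemma EC.3.** *Each of the following statements implies the next.*

*(i) For $p>q>r$ and $p'>q'>r'$ in $(0,1)$, the equalities $D(p,r)=D(p',r')$ and $D(q,r)=D(q',r')$ imply $D(p,q)=D(p',q')$.*

*(ii) We have $m(p,r)=m(p,q)\,m(q,r)$ whenever the three pairs are smooth.*

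*(iii) The function $\phi$ has one of the forms in Theorem 4.*

*Proof.* Assume (i). For $r'$ near $r$, continuity and strict monotonicity give $p',q'$ satisfying the two hypotheses, with $(p',q')\to(p,q)$ as $r'\to r$. Expanding the three equalities to first order gives
$$\frac{r'-r}{p'-p}\to m(p,r),\qquad\frac{q'-q}{p'-p}\to m(p,q),\qquad\frac{r'-r}{q'-q}\to m(q,r).$$
This proves (ii). Now assume (ii).

*Step 1: the form of $\phi$ on $[1,\infty)$.* For this step, subtract $\phi'_-(1)(x-1)$ from $\phi$. This preserves $D$, $m$ and nonnegativity. Now $\phi'(w)\to0$ and $\chi(w)\to0$ as $w\uparrow1$.

Fix a point of differentiability $x>1$ and let $w\uparrow1$ along smooth pairs.

- If $\phi(x)>0$, then $m\to\mu(x):=\phi'(x)/\chi(x)$. This limit lies in $(1/x,1]$, because $0<\phi(x)\le(x-1)\phi'(x)$.
- If $\phi(x)=0$, then $\phi'(x)=\chi(x)=0$. Definiteness and convexity give $0<\phi(w)\le(1-w)|\phi'(w)|$. So $m=\phi'(w)/\chi(w)\in[1,1/w]$, and $m\to\mu(x):=1$.

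Apply (ii) to $(p,q,r)=(\epsilon xy,\epsilon y,\epsilon)$. If $\phi$ is differentiable at $x$, $y$ and $xy$, all three pairs are smooth for all but countably many small $\epsilon$. Letting $\epsilon\downarrow0$ gives
$$\mu(xy)=\mu(x)\mu(y).\tag{EC.5}$$

Suppose the zero set of $\phi$ in $[1,\infty)$ is $[1,x_0]$ with $1<x_0<\infty$. Choose $x\in(\sqrt{x_0},x_0)$ with $\phi$ differentiable at $x^2$. Then (EC.5) gives $\mu(x^2)=1$. But $\phi(x^2)\le(x^2-x_0)\phi'(x^2)$ gives $\mu(x^2)\le1/x_0$, a contradiction. So $\phi$ is either identically zero or everywhere positive on $(1,\infty)$.

In the positive case, define $\mu$ everywhere by right derivatives. Right continuity extends (EC.5) to all $x,y>1$. Together with $1/x<\mu(x)\le1$, this gives $\mu(x)=x^{1/k-1}$ for some $k\ge1$. Equivalently,
$$\frac{\phi'(x)}{\phi(x)}=\frac{x^{1/k-1}}{x^{1/k}-1}$$
almost everywhere. Since $\log\phi$ is locally Lipschitz, we may integrate. In both cases, therefore, $\phi(x)=c_+(x^{1/k}-1)^k$ on $[1,\infty)$ for some $c_+\ge0$ and $k\ge1$.

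*Step 2: the other half.* The adjoint function $x\phi(1/x)$ reverses the arguments of the divergence. Its slope function is $1/m(1-q,1-p)$, so it also satisfies (ii), and Step 1 applies to it.

If $\phi$ has a kink at $1$, the exponent must be $1$ in both applications. Then $\phi$ is affine on each side of $1$, which is the case $k=1$ of (5). Otherwise $\phi'(1)=0$, nothing was subtracted, and
$$\phi(x)=c_+(x^{1/k}-1)^k\quad(x\ge1),\qquad\phi(w)=c_-(1-w^{1/l})^l\quad(w\le1).$$
If one coefficient vanishes, we obtain one of the first two forms in (5). It remains to treat $c_+,c_->0$, in which case $k,l>1$.

*Step 3: the two-sided case.* Every pair is now smooth, and
$$m(p,q)=\frac{c_+(1-x^{-1/k})^{k-1}+c_-(w^{-1/l}-1)^{l-1}}{c_+(x^{1/k}-1)^{k-1}+c_-(1-w^{1/l})^{l-1}}.$$
Define $n(p)=p^{1/k-1}(1-p)^{1/l-1}$ and
$$A(p)=c_+(1-p)^{1-1/l}+c_-\big(1-(1-p)^{1/l}\big)^{l-1},\qquad B(p)=c_+(1-p^{1/k})^{k-1}+c_-p^{1-1/k}.$$
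The formula for $m$ gives
$$m(p,r)\sim\frac{r^{1-1/k}\,n(p)A(p)}{c_+}\quad(r\downarrow0),\qquad m(p,q)\sim\frac{c_-(1-p)^{1/l-1}}{n(q)B(q)}\quad(p\uparrow1).$$
Taking each limit in (ii) yields
$$m(p,q)=\frac{n(p)A(p)}{n(q)A(q)}=\frac{n(p)B(p)}{n(q)B(q)}.$$
Hence $A/B$ is constant. Since $A(0+)=B(0+)=c_+$, we have $A=B$. As $p\downarrow0$,
$$A(p)-c_+=c_-(p/l)^{l-1}(1+o(1))+O(p),$$
$$B(p)-c_+=c_-p^{1-1/k}-c_+(k-1)p^{1/k}(1+o(1)).$$

If $k>2$, then $B-c_+\sim-c_+(k-1)p^{1/k}$, which contradicts $A-c_+\ge-c_+p$. If $k<2$, then $B-c_+\sim c_-p^{1-1/k}$. This forces $(p/l)^{l-1}\sim p^{1-1/k}$ and hence $l^{1-l}=1$, which is impossible for $l>1$. So $k=2$, and the same argument for the adjoint gives $l=2$.

Now $A-c_+=O(p)$ and $B-c_+=(c_--c_+)\sqrt p$, so $c_+=c_-$. This is the third form in (5). □

**Proof of Theorem 4.** *Necessity.* Let $g\circ d_\phi$ be a geodesic distance, and let $p>q>r$ lie in $(0,1)$. Take $P,R$ supported on two points $\xi,\zeta$, with masses $p,r$ at $\xi$. Strict monotonicity gives $D(p,r)<\sup d_\phi$, so $g(D(p,r))$ is finite. Choose an intermediate point $Q$ with $d_\phi(Q,R)=D(q,r)$.

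The data-processing inequality gives $D(Q\{\xi\},r)\le D(q,r)$, so $Q\{\xi\}\le q$. Applying it again gives $d_\phi(P,Q)\ge D(p,q)$. Together with the triangle inequality, this shows
$$g(D(p,r))=g(D(p,q))+g(D(q,r)).$$
Statement (i) of Lemma EC.3 follows, and hence so does (iii).

*One-sided Matusita divergences.* For the first function in (5), $\rho=d_\phi^{1/k}$ is the $L^k(\nu)$ norm of $(p^{1/k}-q^{1/k})^+$. It satisfies the triangle inequality. Let $P,R$ have densities $p,r$, and let $E=\{p>r\}$ and $\tau\in[0,1]$. On $E$, define
$$q=\big(\tau p^{1/k}+(1-\tau)r^{1/k}\big)^k.$$
Then $r\le q\le p$ on $E$, so $\int_Eq\,\mathrm d\nu=\lambda P(E)+(1-\lambda)R(E)$ for some $\lambda\in[0,1]$. Off $E$, define $q=\lambda p+(1-\lambda)r$.

The function $q$ is a probability density, and $p\le q\le r$ off $E$. Therefore $\rho(P,Q)=(1-\tau)\rho(P,R)$ and $\rho(Q,R)=\tau\rho(P,R)$. So $\rho$ is a geodesic distance and Example 2 applies. The second function in (5) reverses the arguments, which preserves this property.

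*Hellinger distance.* The Bhattacharyya angle $\rho(P,Q)=\arccos\int\sqrt{pq}\,\mathrm d\nu$ is the spherical distance between $\sqrt p$ and $\sqrt q$ in $L^2(\nu)$. Shortest arcs between nonnegative unit vectors stay nonnegative, so $\rho$ is a geodesic distance. We have $d_\phi=h\circ\rho$ with $h(u)=2-2\cos u$. Take $L=\pi$. For $b<u<\pi$,
$$\psi_b'(h(u))=\frac{\sin(u-b)}{\sin u}=\cos b-\sin b\cot u,$$
which increases from $0$. Thus (H) holds.

With $\theta=2-2\cos b$, the supremum in (3) may be restricted to $u\ge b$. It equals
$$2(t-\gamma)+2\max_{b\le u\le\pi}\{(\gamma\cos b-t)\cos u+\gamma\sin b\sin u\}.$$
The vector $(\gamma\cos b-t,\ \gamma\sin b)$ has argument in $[b,\pi)$ and squared length $(t-\gamma)^2+\gamma\theta t$. This gives (6). □

**Proof of Proposition 2.** Put $\bar f=\sup f$. By (6), it suffices to prove the standard identity
$$S_{d_\phi}(t)=\inf_{\eta>\bar f}\big\{\eta-2t+t^2\,\mathbb E_{\hat P}[(\eta-f)^{-1}]\big\}.$$
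It is clear for $t=0$. For $t>0$ and densities $p,\hat p$,
$$\mathbb E_P[f]-t\,d_\phi(P,\hat P)=\eta-2t+\int\big(2t\sqrt{p\hat p}-(\eta-f)p\big)\,\mathrm d\nu .$$
The integrand is at most $t^2\hat p/(\eta-f)$, with equality at $p_\eta=t^2\hat p/(\eta-f)^2$. This proves "$\le$".

The mass of $p_\eta$ is continuous in $\eta$ and tends to $0$ as $\eta\to\infty$. If it equals $1$ for some $\eta$, equality follows. Otherwise it is always below $1$. Place the missing mass at a point where $f\ge2\bar f-\eta$. This lowers the integral by at most $2(\eta-\bar f)$. Letting $\eta\downarrow\bar f$ proves "$\ge$". □

**Proof of Theorem 5(a).** Sufficiency follows from Sections 4.1–4.3, since positive factors only rescale $\gamma$ and $\theta$.

Conversely, Theorem 1(b) shows that both members are of geodesic type, with a common $\rho$. By Theorems 3 and 4, both are listed. By Lemma EC.2(iv), the geodesic distance that we associated with each of them is a multiple of $\rho$. Thus each $d_i$ either equals $a_i\rho^{k_i}$ with $a_i>0$, or is a multiple of the squared Hellinger distance, in which case $\rho$ is a multiple of the angle.

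Fix $\xi\ne\zeta$. Put $P_\epsilon=\epsilon\delta_\xi+(1-\epsilon)\delta_\zeta$ and $u_\epsilon=\max\{\rho(P_\epsilon,P_0),\rho(P_0,P_\epsilon)\}$. For probability metrics, transport costs and one-sided Matusita divergences, $\max\{d_i(P_\epsilon,P_0),d_i(P_0,P_\epsilon)\}$ is a positive multiple of $\epsilon$. For the last family this uses $(1-(1-\epsilon)^{1/k})^k\le\epsilon$. In these cases $u_\epsilon$ is proportional to $\epsilon^{1/k_i}$. In the Hellinger case it is proportional to $\arcsin\sqrt\epsilon$, which is not a power.

Hence either both members are Hellinger, or neither is and $k_1=k_2$. In both cases they are proportional. □

**Proof of Theorem 5(b).** Only necessity needs proof. Equations (EC.2) and (EC.3) hold for each fixed center $R$, with $\Psi_\theta$ now depending on $R$. We first show that if $d_1(P,R)\le d_1(P',R)$ and $d_1(P,R)<\infty$, then
$$d_2(P,R)\le d_2(P',R)\quad\text{and}\quad\Delta_\theta(P,R)\le\Delta_\theta(P',R)\ \text{ for all }\theta>0.\tag{EC.6}$$
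It suffices to prove that $r=d_0(P,R)$ is at most $r'=d_0(P',R)$. If $r'<r$, then $P\ne R$, so $0<\Psi_0(r)<\infty$ and $r$ is finite. Convexity gives $\Psi_0(r')\le(r'/r)\Psi_0(r)<\Psi_0(r)$, a contradiction. In particular, equal finite values of $d_1$ give equalities in (EC.6).

*Probability metrics.* Fix distinct Dirac distributions $P',R'$, and let $\kappa=d_2(P',R')/d_1(P',R')$. For any $P\ne R$, use the center $\bar R=(R+R')/2$ and the distributions
$$\bar R+\epsilon(P-R),\qquad\bar R+\epsilon'(P'-R'),\qquad0<\epsilon,\epsilon'\le\tfrac12.$$
Their discrepancies from $\bar R$ are $\epsilon d_i(P,R)$ and $\epsilon'd_i(P',R')$. If $d_1(P,R)<\infty$, choose the weights so that the values of $d_1$ agree. Then (EC.6) gives $d_2(P,R)=\kappa d_1(P,R)$. If $d_1(P,R)=\infty$, it gives $\epsilon d_2(P,R)\ge\epsilon'd_2(P',R')$ for all weights, so $d_2(P,R)=\infty$. Thus $d_2=\kappa d_1$.

*Transport costs.* Let $d_i=d_{c_i}$. For $s>0$, put $\tilde c_s(\xi,\zeta)=\inf_{z\in\Xi}\{c_1(\xi,z)+sc_2(z,\zeta)\}$. Then
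$$T_s(P,R):=\inf_{\theta>0}\{\Delta_\theta(P,R)+s\theta\}=\inf_Q\{d_1(P,Q)+sd_2(Q,R)\}=\inf_\pi\int\tilde c_s\,\mathrm d\pi,$$
where $\pi$ ranges over couplings of $P$ and $R$. In the last equality, "$\ge$" follows by gluing couplings. For "$\le$", choose an $\epsilon$-optimal $z(\xi,\zeta)$ universally measurably (Bertsekas and Shreve 1978, proposition 7.50).

By (EC.6), at a fixed center, equal finite values of $d_1$ give equal values of $T_s$. Applied to $R=\delta_\zeta$ and $P=\epsilon\delta_\xi+(1-\epsilon)\delta_\zeta$, this shows that $\tilde c_s(\xi,\zeta)/c_1(\xi,\zeta)$ does not depend on $\xi\ne\zeta$. Applied to $R=(\delta_\xi+\delta_\zeta)/2$ and its perturbations in the directions $\pm(\delta_\xi-\delta_\zeta)$, it shows that this ratio is symmetric. The ratio is therefore a constant $\sigma(s)$, and $T_s=\sigma(s)d_1$. Observation 2 now gives
$$G=\inf_{s>0}\{\gamma\theta s+S_{d_1}(\gamma\sigma(s))\}.$$
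This is (2) with $C_{\gamma,\theta}(t)=\inf\{\gamma\theta s\mid s>0,\ \gamma\sigma(s)=t\}$, which does not depend on $\hat P$. Part (a) applies.

*ϕ-divergences.* Let $D_i$ and $m_i$ be the functions associated with $d_i$ before Lemma EC.3. Take $p>q>r$ and $p'>q'>r'$ in $(0,1)$. Since $\Xi$ has at least three points, there are a distribution $R$ and events $E,E'$ with $R(E)=r$ and $R(E')=r'$. Put
$$P=pR(\cdot\mid E)+(1-p)R(\cdot\mid E^c).$$
Define $Q$ in the same way from $q$, and define $P',Q'$ from $p',q'$ and $E'$. Discrepancies among $P,Q,R$, and among $P',Q',R$, equal the corresponding values of $D_i$.

For $\theta=D_2(q,r)$ we have $\Delta_\theta(P,R)=D_1(p,q)$. Indeed, $Q$ is feasible, and by data processing every feasible distribution gives $E$ mass at most $q$ and has penalty at least $D_1(p,q)$. The same holds for the primed quantities.

By (EC.6), $D_1(q,r)=D_1(q',r')$ implies $D_2(q,r)=D_2(q',r')$. If also $D_1(p,r)=D_1(p',r')$, then (EC.6) at this common radius gives $D_1(p,q)=D_1(p',q')$. So $D_1$ satisfies Lemma EC.3(i), and $d_1$ is listed.

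We have also shown that $D_2$ is constant on the level curves of $D_1$ in the region $p>q$. Hence $m_2=m_1$ wherever $m_2$ is defined. Thus $m_2$ satisfies Lemma EC.3(ii), and $d_2$ is listed. The slope functions of the three forms in (5) are $x^{1/k-1}$, $w^{1/k-1}$ and $(xw)^{-1/2}$. They are distinct, except that the first two agree for $k=1$, where the divergences also agree. Therefore $d_1$ and $d_2$ are proportional. □
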